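# Lagrangian Multiplier Rules and Error Bounds: An Optimal Counterexample in ℝ⁷

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy multiplier rules for non-Lipschitz problems subdifferentiate each function at a point of its own. We ask when a single subgradient of the Lagrangian suffices. For every concave modulus of continuity $\omega$ with $\int_0^1t\,\omega(t)^{-4}dt<\infty$, we construct a problem in $\mathbb R^7$, with data of modulus $\omega$ and one inequality constraint, for which no viscosity subgradient suffices. The corresponding error bound estimate also fails. When the integral diverges, one subgradient suffices up to a weak\* neighborhood. The test is therefore exact for the viscosity $\beta$-subdifferential in every $\beta$-smooth Banach space of dimension at least seven.

## 1. Introduction

Let $X$ be a Banach space, $f_0:X\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous function and $F=(f_1,\dots,f_m):X\to\mathbb R^m$ a continuous mapping. Consider the problem

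$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (1\le i\le l),\qquad f_i(x)=0\ \ (l<i\le m).\tag{P}$$

Ngai and Théra [10] estimate the distance to the solution set of one inequality in terms of subgradients, and go on to obtain a fuzzy multiplier rule in smooth Banach spaces. Rules of this kind (see also [2, 4, 9]) need no Lipschitz assumption, but they use a different point $x_i$ for each $f_i$.

The natural improvement is the following *Lagrangian rule* at a local solution $\bar x\in\operatorname{dom}f_0$. For every $\varepsilon>0$ and every weak\* neighborhood $U$ of $0$, there are $x$ with $\|x-\bar x\|<\varepsilon$ and $|f_0(x)-f_0(\bar x)|<\varepsilon$, and $\lambda\in\mathbb R^m$ with $\lambda_1,\dots,\lambda_l\ge0$, such that

$$\partial\big(f_0+\langle\lambda,F\rangle\big)(x)\cap U\neq\emptyset.\tag{1}$$

Likewise, one may try to extend the error bound estimate [10, Theorem 3.1] to systems by testing only the functions $\langle\lambda,F\rangle$. The closest published results known to us concern Lipschitz data: the scalarization formulas for coderivatives [8] and the approximate multiplier rule of [3].

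We show that the limit of these improvements, for data with modulus of continuity $\omega$, is the condition

$$\int_0^1\frac{t\,dt}{\omega(t)^4}=+\infty.\tag{D}$$

For $\omega(t)=t^{1/2}\log^\gamma(1/t)$ near $0$, it reads $\gamma\le1/4$. Our main result, Theorem 5.1, gives a counterexample in $\mathbb R^7$ for *every* modulus violating (D).

The finite dimension is both essential and the main difficulty. A weak\* neighborhood sees only finitely many directions, so an example that relies on a new direction at each scale says nothing about (1). Infinitely many scales must share a few coordinates, with no loss in the modulus. We achieve this by composing monotone staircase functions, so that different scales cannot cancel.

Several ideas are borrowed. The use of slopes follows Ioffe [5]. Summing the defects in the parallelogram law over scales is familiar from Pisier [11] and Jones [6]. The curves of Lemma 4.1 form a thin Laakso graph (see [7]), and (9) is a Lipschitz truncation in the spirit of [1].

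Section 2 fixes notation. Section 3 proves the positive results under (D), which show that the counterexample is optimal. Section 4 constructs martingales that can be read off short curves in $\mathbb R^6$. Section 5 derives the counterexample and the resulting characterization.

## 2. Preliminaries

We use the terminology of [10]. Given a bornology $\beta$, the space $X$ is *$\beta$-smooth* if it has a Lipschitz $\beta$-smooth bump function. The *viscosity subdifferential* $\partial_\beta f(x)$ consists of the derivatives at $x$ of the functions $g$, Lipschitz and $\beta$-smooth near $x$, for which $f-g$ has a local minimum at $x$. A *presubdifferential* is an operator $\partial$ with the following properties.

- (C1) On convex functions it is the subdifferential of convex analysis.
- (C2) $\partial f(x)$ depends only on the values of $f$ near $x$.
- (C3) Let $f$ be lower semicontinuous, let $g$ be convex and Lipschitz, and let $f+g$ have a finite local minimum at $x$. Then for each $\varepsilon>0$ there are $x_1,x_2$ within $\varepsilon$ of $x$, $x_1^*\in\partial f(x_1)$ and $x_2^*\in\partial g(x_2)$ with $|f(x_1)-f(x)|<\varepsilon$ and $\|x_1^*+x_2^*\|<\varepsilon$.

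On a $\beta$-smooth space, $\partial_\beta$ is a presubdifferential [10].

For a subspace $E$, the *slope* of $f$ along $E$ is

$$|\nabla_Ef|(x)=\limsup_{h\to0,\ h\in E}\frac{[f(x)-f(x+h)]_+}{\|h\|}.$$

We omit $E$ when $E=X$. In finite dimensions a Lipschitz Gâteaux differentiable function is Fréchet differentiable. Hence

$$\|x^*|_E\|\ge|\nabla_Ef|(x)\qquad\text{if }x^*\in\partial_\beta f(x)\text{ and }\dim E<\infty.\tag{2}$$

The following converse is standard.

**LEMMA 2.1.** *Let $\partial$ be a presubdifferential, let $f$ be lower semicontinuous and finite at $x$, and let $E=X$ or $\dim E<\infty$. If $|\nabla_Ef|(x)<\alpha$, there are $(x',f(x'))$ arbitrarily near $(x,f(x))$ and $x^*\in\partial f(x')$ with $\|x^*|_E\|<\alpha$.*

*Proof.* Choose $\alpha'<\alpha$ and a closed ball $B$ about $x$ such that $f$ is bounded below on $B$ and $x$ is the only minimizer of $f+\alpha'\|\cdot-x\|$ on $B\cap(x+E)$. If $E=X$, apply (C3) and (C1).

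Otherwise put $g_n=\alpha'\|\cdot-x\|+n\,d(\cdot,x+E)$. Ekeland's principle gives $z_n\in B$ with $(f+g_n)(z_n)\le f(x)$ that minimizes $f+g_n+\|\cdot-z_n\|/n$ on $B$. Since $d(z_n,x+E)\to0$, the sequence is relatively compact. Lower semicontinuity then gives $z_n\to x$ and $f(z_n)\to f(x)$. The convex perturbation is $(\alpha'+1/n)$-Lipschitz along $E$, so (C3) and (C1) at $z_n$ give the result for large $n$. □

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We write $F\in C^\omega$ if $|F(x)-F(y)|\le C\omega(\|x-y\|)$ for some $C$ and all $x,y$. By Fubini's theorem,

$$\int_0^{\omega(1)}\omega^{-1}(s)^2s^{-5}\,ds=\frac12\int_0^1t\big(\omega(t)^{-4}-\omega(1)^{-4}\big)\,dt.$$

Thus, for any geometric sequence $s_k\downarrow0$ in $(0,\omega(1)]$,

$$\text{(D) holds}\iff\sum_k\big(\omega^{-1}(s_k)/s_k^2\big)^2=\infty.\tag{3}$$

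## 3. Multiplier Rule and Error Bound under the Integral Condition

Both positive results rest on the removal of a quadratic penalty.

**PROPOSITION 3.1.** *Assume (D). Let $X$ be isomorphic to a Hilbert space, let $f$ be lower semicontinuous, and let $F:X\to\mathbb R^m$ belong to $C^\omega$. Suppose that $f+k|F-F(\bar x)|^2$ has a finite local minimum at $\bar x$ for some $k>0$. Then for every $\varepsilon>0$ there are $x$ and $\lambda$ such that*

$$\|x-\bar x\|<\varepsilon,\quad|f(x)-f(\bar x)|<\varepsilon,\quad|\lambda|<\varepsilon,\quad|\nabla(f+\langle\lambda,F\rangle)|(x)<\varepsilon.$$

*Proof.* After renorming, translating and rescaling, we may assume that $X$ is a Hilbert space, $\bar x=0$, $f(0)=0$, $F(0)=0$, $k=1$ and $|F(x)-F(y)|\le\omega(\|x-y\|)$. Fix small $\eta,b>0$ with $f+|F|^2\ge0$ on $\eta B_X$, and set $f=+\infty$ outside this ball. For small $r>0$ put

$$D_r(L,x)=\frac1r\sup_z\Big(L(x)-L(z)-\frac{\|z-x\|^2}r\Big)\ge0,$$

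$$s_r=\omega^{-1}\big(\sqrt{br}/2\big),\qquad c_r=\min\{1,\ 2s_r^2/(br^2)\}.$$

Concavity gives $\omega(s)^2\le(br/4)(1+s^2/s_r^2)$, whence

$$c_r\,\omega(s)^2\le bc_rr/4+s^2/(2r)\qquad(s\ge0).\tag{4}$$

Let $L$ be bounded below and finite at $x$. Choose $y$ with

$$L(x)-L(y)-\|y-x\|^2/r\ge\max\{0,\ rD_r(L,x)-bc_rr/4\},$$

and put $L'=L-c_r|F-F(2y-x)|^2$. For every $z$, the parallelogram law gives

$$\frac{\|z-x\|^2}{2r}=\frac{\|y-x\|^2}r+\frac{\|z-y\|^2}r-\frac{\|z-2y+x\|^2}{2r}.$$

Combining this with $L(y)\ge L'(y)$ and with (4) for $s=\|z-2y+x\|$, we get

$$2D_{2r}(L,x)\ge D_r(L,x)+D_r(L',y)-bc_r/2.$$

Hence one of the numbers $D_r(L,x)$ and $D_r(L',y)-bc_r$ is at most $D_{2r}(L,x)-bc_r/4$.

Take $r_j=2^{-j}r_0$ and start from $(L_0,x_0,k_0)=(f+|F|^2,0,0)$, so that $D_{r_0}(L_0,x_0)=0$. At step $j$, according to the alternative above, either keep the triple or replace it by $(L_{j-1}',y,k_{j-1}+c_{r_j})$. Then

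$$D_{r_j}(L_j,x_j)-bk_j\le-\frac b4\sum_{i=1}^jc_{r_i}.$$

The series diverges by (3), so there is a first $n$ with $k_n\ge1$. We have $k_n\le2$ and $D_{r_n}(L_n,x_n)\le2b$.

Put $w=\omega(3\eta)$. For $j\le n$ we have $L_j\ge f+|F|^2-8w^2\ge-8w^2$ and $L_j(x_j)\le0$. Therefore $\|x_j-x_{j-1}\|^2\le8w^2r_j$. If $r_0$ is small, the closed ball with center $x_n$ and radius $\sqrt b\,r_n$ lies in the interior of $\eta B_X$. On this ball $L_n\ge L_n(x_n)-3br_n$. Ekeland's principle gives an interior point $x$ of it with $L_n(x)\le0$ and $|\nabla L_n|(x)\le4\sqrt b$. In particular $|f(x)|\le8w^2$.

Finally, $L_n=f+\psi\circ F$ with $\psi$ quadratic, and $\psi$ is concave because $k_n\ge1$. For $\lambda=\nabla\psi(F(x))$ we have $|\lambda|\le10w$, and concavity gives $|\nabla(f+\langle\lambda,F\rangle)|(x)\le4\sqrt b$. Since $\eta$ and $b$ are arbitrarily small, the result follows. □

**THEOREM 3.1.** *Assume (D). Let $\partial$ be a presubdifferential on a Banach space $X$, and let $F\in C^\omega$. Then the Lagrangian rule holds at every local solution $\bar x$ of (P).*

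*Proof.* Choose a finite-dimensional subspace $E$ and $\alpha>0$ such that $\|x^*|_E\|<2\alpha$ implies $x^*\in U$. Put

$$\varphi_n(v)=\frac1n\sum_{i\le l}e^{nv_i}+n\sum_{i>l}v_i^2.$$

Let $x_n$ minimize $f_0+\alpha\|\cdot-\bar x\|+\varphi_n\circ F$ on a small closed ball about $\bar x$ in $\bar x+E$. The minimum is at most $f_0(\bar x)+l/n$. Hence every cluster point of $(x_n)$ is feasible, and it follows that $x_n\to\bar x$ and $f_0(x_n)\to f_0(\bar x)$.

Fix a large $n$ and let $\mu=\nabla\varphi_n(F(x_n))$, so that $\mu_1,\dots,\mu_l>0$. By Taylor's formula, Proposition 3.1 applies on $\bar x+E$, at $x_n$, to $f=f_0+\alpha\|\cdot-\bar x\|+\langle\mu,F\rangle$. It gives $(x,f_0(x),\lambda)$ arbitrarily near $(x_n,f_0(x_n),\mu)$ with $|\nabla_E(f_0+\langle\lambda,F\rangle)|(x)<2\alpha$. Now apply Lemma 2.1. □

**THEOREM 3.2.** *Assume (D). Let $X$ be isomorphic to a Hilbert space, $\partial$ a presubdifferential and $F\in C^\omega$. Put $S=\{x:\max_{1\le i\le m}f_i(x)\le0\}$, and let $R$ be a real number with $0<R\le d(\bar x,S)$. Then*

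$$\max_{1\le i\le m}f_i(\bar x)\ge R\,\inf\Big\{\|x^*\|:\ x^*\in\partial\langle\lambda,F\rangle(x),\ \|x-\bar x\|<R,\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\}.\tag{5}$$

*Proof.* Otherwise $\max_if_i(\bar x)<\alpha R'$ for some $R'<R$ and some $\alpha$ below the infimum. For large $n$, the function $\varphi(v)=n^{-1}\log\sum_ie^{nv_i}$ satisfies $\varphi(F(\bar x))<\alpha R'$. Moreover $\varphi\circ F>0$ on $\bar x+R'B_X$. Ekeland's principle gives an interior point $x_1$ of this ball at which $\varphi\circ F+\alpha\|\cdot-x_1\|$ has a local minimum.

The vector $\mu=\nabla\varphi(F(x_1))$ has positive coordinates with sum $1$. For any $\varepsilon>0$, Taylor's formula and Proposition 3.1 give $(x,\lambda)$ within $\varepsilon$ of $(x_1,\mu)$ with $|\nabla\langle\lambda,F\rangle|(x)<\alpha+\varepsilon$. Normalizing $\lambda$ and applying Lemma 2.1, we reach a contradiction for small $\varepsilon$. □

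## 4. Martingales Carried by Short Curves in ℝ⁶

Suppose now that (D) fails, and normalize $\omega(1)=1$. For $k\ge0$ and a parameter $\kappa\in(0,1]$, put

$$\delta_k=27^{-k},\qquad r_k=729^{-k},\qquad\theta_k=\kappa\sum_{j\ge0}2^{-|j-k|}\frac{\omega^{-1}(\delta_j)}{r_j},\qquad\rho_k=\theta_kr_k.$$

By (3), $\Theta=(\sum\theta_k^2)^{1/2}$ is finite. It is proportional to $\kappa$, and we always assume $\Theta\le1/2$. Furthermore,

$$1/2\le\theta_{k+1}/\theta_k\le2,\qquad\delta_k\le\omega(\rho_k)/\kappa.\tag{6}$$

In this section $C$ denotes absolute constants.

**THEOREM 4.1.** *There is an absolute constant $\sigma\in(0,1/2]$ such that the following holds for small $\kappa$. Let $N\ge1$, $\tau=r_N/2$ and $T=\tau\mathbb Z\cap[0,1]$. On a finite filtered probability space there are a martingale $(M_t)_{t\in T}$ and an adapted process $(Z_t)_{t\in T}$ in $\mathbb R^6$, with first coordinate $t$, such that:*

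*(i) $M_0=0$, $|M_t|\le2$, $|M_{t+\tau}-M_t|\le\sigma\sqrt\tau$ and $\mathbb EM_1^2\ge\sigma^2/2$;*

*(ii) $\|Z_t\|\le C$, $\|Z_{t+\tau}-Z_t\|\le C3^{-N}$ and $\mathbb E\sum_{t<1}\|Z_{t+\tau}-Z_t\|\le C$;*

*(iii) if $(z,v)$ and $(z',v')$ are values of $(Z,M)$, at any times and outcomes, and $\|z-z'\|\le10^{-4}\rho_L$ with $0\le L\le N$, then $|v-v'|\le3\delta_L$.*

One coordinate of $Z$ is time. Four record two bits per scale about the recent past of $M$. Given these bits, the last coordinate is an increasing function of $M_t$, and the bits are chosen to make it very flat near $M_t$.

We begin with the recording of bits. A *message* is a family $s=(s_k)_{0\le k\le N}$ of functions $s_k:\mathbb R\to\{0,1\}$, where $s_k$ is constant on each interval $[nr_k,(n+1)r_k)$.

**LEMMA 4.1.** *To each message $s$ one can associate a $2$-Lipschitz curve $\gamma_s:\mathbb R\to\mathbb C$, with $\gamma_s(0)=0$, such that $\gamma_s(t)$ depends only on $t$ and the bits $s_k(t)$. Moreover,*

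$$s_k(t)\ne\tilde s_k(t)\ \text{ and }\ d(t,r_k\mathbb Z)\ge r_k/8\quad\Longrightarrow\quad|\gamma_s(t)-\gamma_{\tilde s}(t)|\ge\rho_{k+1}/2.$$

*Proof.* Let $g(0)=0$ and $g(r_k)=\rho_k$, with $g$ affine on each $[r_{k+1},r_k]$. On that interval $0<g'\le2\theta_k$ and $g(h)\ge\theta_kh/2$. Put

$$h_k(t)=\min\{r_{k+1},\ [d(t,r_k\mathbb Z)-r_k/9]_+\},\qquad A_k=g\circ h_k.$$

Call $k$ *active* at $t$ if $A_k(t)>0$.

Let $j<k$. The boundary of $\{A_j>0\}$ lies in $r_k\mathbb Z$, and all breakpoints of $A_j$ lie within $r_{k+1}$ of $r_k\mathbb Z$. Hence, on a component of $\{A_k>0\}$, the bit $s_j$ is constant and $A_j$ is either zero or positive and affine. Also,

$$h_j(t)\ge r_k/9>r_{k+1}\ge h_k(t)\qquad\text{if }j<k\text{ are both active at }t.\tag{7}$$

Define $\gamma_{-1}(t)=t$ and $\gamma_k=\gamma_{k-1}+\mathrm i\,s_kA_k\gamma_{k-1}'$, where the last term is zero wherever $A_k=0$. By induction, $\gamma_j$ is affine on the components of $\{A_k>0\}$ for all $k>j$. So the curves are well defined and Lipschitz, and

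$$\gamma_k'=\prod_{j\le k}(1+\mathrm i\,s_jA_j')\quad\text{almost everywhere.}$$

By (7), the nonzero numbers $h_j(t)$ lie in distinct intervals $(r_{n+1},r_n]$. Thus $1\le|\gamma_k'|\le\prod_n(1+4\theta_n^2)^{1/2}\le2$. Put $\gamma_s=\gamma_N$.

Suppose that $j$ is active at $t$ and that two messages agree at $t$ for all smaller active indices. Then their curves $\gamma_{j-1}$ agree on the component of $\{A_j>0\}$ containing $t$. This proves the assertion on dependence.

For the separation, let $j\le k$ be the first active index at which the bits differ. At stage $j$ the two points are at least $A_j(t)$ apart. If there is a next active index $n$, all later stages together change their difference by at most

$$4\sum_{i\ge n}\rho_{i+1}\le8\rho_{n+1}\le\rho_n/36\le g(r_n/9)/2\le A_j(t)/2.$$

Finally, $A_j(t)\ge A_k(t)=\rho_{k+1}$. □

We next define the last coordinate. Fix a $C^2$ function $\Phi$ with

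$$\Phi(v+1)=\Phi(v)+1,\qquad0\le\Phi'\le9,\qquad\Phi(0)=0,\qquad\Phi=1/2\ \text{ on }[1/8,7/8].$$

For $a\in[0,1]$ put

$$H(a,v)=(1-a)\Phi(v)+a\big(\Phi(v-1/2)+1/2\big).$$

Then $|H(a,v)-v|\le1/2$, $|\partial_aH|\le1$, $0\le\partial_vH\le9$, and the second derivatives of $H$ are bounded. For $e=(e_0,\dots,e_N)\in[0,1]^{N+1}$ and $v\in\mathbb R$, define $P_k=P_k(e,v)$ and $Y$ by

$$P_{N+1}=v,\qquad P_k=\delta_kH(e_k,P_{k+1}/\delta_k),\qquad Y(e,v)=\sum_{k=0}^N\rho_kP_k/\delta_k.$$

We have $|P_k-v|\le\delta_k$. The function $Y$ is $C9^N$-Lipschitz in $v$, and $|Y|\le C\theta_0$ for $|v|\le2$. Its key property is that, for $0\le L\le N$,

$$e_k=\tilde e_k\ \ (k\le L),\quad v-\tilde v\ge3\delta_L\quad\Longrightarrow\quad Y(e,v)-Y(\tilde e,\tilde v)\ge\rho_L.\tag{8}$$

Indeed, $P_k-\tilde P_k\ge\delta_L$ for $k\ge L$, and the monotonicity of $H$ then gives $P_k\ge\tilde P_k$ for $k<L$.

Let $\psi_k(t)=\min\{1,\ 4[d(t,r_k\mathbb Z)/r_k-1/8]_+\}$. Consider the finite metric space

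$$\mathcal E=\big\{(t,e):\ t\in T,\ e_k\in\{0,1,\psi_k(t),1-\psi_k(t)\}\text{ for all }k\big\},$$

$$d_{\mathcal E}\big((t,e),(\bar t,\bar e)\big)=\max\big\{|t-\bar t|,\ \max_kr_k|e_k-\bar e_k|/4\big\}.$$

Its distances are multiples of $r_N/8$, so the nonzero ones lie in $(r_{N+1},1]$. Put

$$\hat Y(t,e,v)=\min_{(\bar t,\bar e)\in\mathcal E}\big\{Y(\bar e,v)+d_{\mathcal E}\big((t,e),(\bar t,\bar e)\big)\big\}.\tag{9}$$

Then $\hat Y\le Y$, and $|\hat Y|\le C$ for $|v|\le2$. The function $\hat Y$ is $1$-Lipschitz in $(t,e)$ and $C9^N$-Lipschitz in $v$.

We can now define the processes, recursively in time. Set $M_t=0$ for $t\le0$ and $M_t=M_1$ for $t\ge1$. For $i=0,1$, let $t_k^i$ be the last point of $i/2+r_k\mathbb Z$ not exceeding $t$. Put $s_k^i(t)=0$ if $d(M_{t_k^i}/\delta_k,\mathbb Z)\ge1/4$, and $s_k^i(t)=1$ otherwise. This choice ensures that

$$H(s_k^i(t),\cdot)\ \text{ is constant within distance }1/8\text{ of }M_{t_k^i}/\delta_k.\tag{10}$$

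Let $\gamma^0$ be the curve of the message $s^0$. Let $\gamma^1(t)$ be the value at $t-1/2$ of the curve of the message $s^1(\cdot+1/2)$. Put

$$e_k(t)=\psi_k(t)s_k^0(t)+(1-\psi_k(t))s_k^1(t),$$

$$y_t=Y(e(t),M_t),\qquad\hat y_t=\hat Y(t,e(t),M_t),\qquad Z_t=\big(t,\gamma^0(t),\gamma^1(t),\hat y_t\big).$$

If $\hat y_t=y_t$ and $|M_t|<1$, let $M_{t+\tau}=M_t\pm\sigma\sqrt\tau$, with an independent fair sign. Otherwise let $M_{t+\tau}=M_t$.

Since $1/r_k$ is odd, $1/2+r_k\mathbb Z=r_k/2+r_k\mathbb Z$. Hence each bit changes only where its weight in $e_k$ vanishes. It follows that $e_k$ is $4/r_k$-Lipschitz, and $t\mapsto(t,e(t))$ is $1$-Lipschitz from $T$ into $\mathcal E$.

It remains to show that $M$ moves often and that $y$ has bounded expected variation. From now on $t$ is uniformly distributed on $T\setminus\{1\}$, independently of the signs, and $\|\cdot\|_p$ refers to the product measure. Put

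$$G_k=\max_{|t'-t|\le r_k}|M_{t'}-M_t|/\delta_k,\qquad b_k=\mathbf 1\{G_k>1/32\}.$$

**LEMMA 4.2.** *The absolute constant $\sigma\le1/2$ can be chosen so that $\|G_k\|_{16}\le C$ and $\|b_kb_{k+1}\cdots b_{k+n-1}\|_{16}\le729^{-2n}$ whenever the indices lie in $[0,N]$.*

*Proof.* For an interval $I$ with endpoints in $\tau\mathbb Z$, let $\xi_I=\operatorname{osc}_IM/(\sigma|I|^{1/2})$. Condition on the past up to the left endpoint of $I$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(\xi_I\ge2a)\le2e^{-a^2/2}$. This proves the first bound. Together with Jensen's inequality, it also shows that the conditional expectation of $e^{c\xi_I}$ is at most $C_0^c$ for $0\le c\le1$, with $C_0$ absolute.

Fix $t$. Let $\xi_j$ be the sum of $\xi_I$ over the two intervals $t\pm[r_{j+1},r_j]$, where for $j=N$ we use $t\pm[0,r_N]$. These intervals do not overlap, and $G_i\le\sigma\sum_{j\ge i}27^{i-j}\xi_j$. If $b_k=\dots=b_{k+n-1}=1$, then

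$$\sum_jc_j\xi_j>\frac n{64\sigma},\qquad\text{where}\quad c_j=\frac12\sum_{k\le i<k+n,\ i\le j}27^{i-j}.$$

Here $c_j\le1$ and $\sum c_j\le n$. Successive conditioning and Markov's inequality bound the probability of this event by $(C_0^2e^{-1/(64\sigma)})^n$. This is at most $729^{-32n}$ for small $\sigma$. □

**LEMMA 4.3.** *For $0\le L\le N$ there are random variables $\ell_L$ and $R_L$, with $\|R_L\|_2\le C\rho_L$, such that*

$$|Y(\bar e,v)-y_t-\ell_L(\bar t-t)|\le R_L$$

*whenever $(\bar t,\bar e)\in\mathcal E$ is within $r_L$ of $(t,e(t))$ and $v=M_{t'}$ with $|t'-t|\le r_L$.*

*Proof.* All maxima below are taken over these triples $(\bar t,\bar e,v)$. Put

$$\varepsilon_k=r_L/r_k,\qquad\Delta_k=\frac{P_k(\bar e,v)-P_k(e(t),M_t)}{\delta_k},\qquad p_k=\max|\Delta_k|.$$

Then $Y(\bar e,v)-y_t=\sum_{k\le N}\rho_k\Delta_k$. For $k>L$ we have $\delta_kp_k\le(G_L+1)\delta_L$. Thus

$$\|p_{L+1}\|_{16}\le C,\qquad\Big\|\sum_{L<k\le N}\rho_kp_k\Big\|_2\le C\rho_L.\tag{11}$$

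*First-order estimate.* Let $k\le L$ and $w=P_{k+1}(e(t),M_t)/\delta_k$. Then

$$\Delta_k=H(\bar e_k,\ w+\Delta_{k+1}/27)-H(e_k(t),w).$$

If $b_k=0$, both second arguments lie within $1/27+1/16<1/8$ of $M_{t_k^i}/\delta_k$, for $i=0$ and $i=1$. Since $H$ is affine in its first variable, (10) shows that $H(e_k(t),\cdot)$ is constant on an open interval containing both. As $|\bar e_k-e_k(t)|\le4\varepsilon_k$, we obtain in all cases

$$p_k\le4\varepsilon_k+b_kp_{k+1}.$$

Iterate this inequality and use Lemma 4.2, (11), Hölder's inequality and $\varepsilon_{k+n}=729^n\varepsilon_k$. The result is

$$\|p_k\|_8\le C\varepsilon_k\qquad(k\le L+1).\tag{12}$$

*Second-order estimate.* For $k\le L$, let $\nu_k$ be the indicator of the event $d(t,\frac{r_k}8\mathbb Z)\le4r_L$. This event has probability at most $C\varepsilon_k$.

If $\nu_k=0$, then $e_k$ is affine on $[t-r_L,t+r_L]$, with some slope $\dot e_k$. Moreover, distinct numbers among $0,1,\psi_k(\bar t),1-\psi_k(\bar t)$ differ by more than $12\varepsilon_k$, whereas $|\bar e_k-e_k(\bar t)|\le8\varepsilon_k$. So $\bar e_k=e_k(\bar t)$. If $\nu_k=1$, put $\dot e_k=0$. In both cases

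$$|\bar e_k-e_k(t)-\dot e_k(\bar t-t)|\le4\varepsilon_k\nu_k.$$

Define $a_{L+1}=0$ and $a_k=\dot e_k\,\partial_aH+a_{k+1}\,\partial_vH/27$, with the derivatives taken at $(e_k(t),w)$. Let $q_k=\max|\Delta_k-a_k(\bar t-t)|$. Since $\partial_vH/27\le b_k$ at that point, Taylor's formula gives

$$q_k\le b_kq_{k+1}+4\varepsilon_k\nu_k+C(\varepsilon_k+p_{k+1})^2,\qquad q_{L+1}=p_{L+1}.$$

By (12) and the bound on $\mathbb P(\nu_k=1)$, the last two terms of the inequality have $L^4$ norm at most $C\varepsilon_k^{5/4}$. Iterating as before,

$$\|q_k\|_2\le C\sum_{n=0}^{L+1-k}729^{-2n}\varepsilon_{k+n}^{5/4}\le C\varepsilon_k^{5/4}.$$

Take $\ell_L=\sum_{k\le L}\rho_ka_k$ and $R_L=\sum_{k\le L}\rho_kq_k+\sum_{L<k\le N}\rho_kp_k$. By (6), $\rho_k\varepsilon_k^{5/4}\le\rho_L(2/5)^{L-k}$. Together with (11), this gives $\|R_L\|_2\le C\rho_L$. □

*Proof of Theorem 4.1.* Let $m_L$ be the slope of the chord of $y$ between the endpoints of the interval $[nr_L,(n+1)r_L)$ containing $t$. For each outcome of the signs, $(m_L)_{L\le N}$ is a martingale with respect to the uniform distribution of $t$. Lemma 4.3, applied to the triples $(\bar t,e(\bar t),M_{\bar t})$, gives

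$$|m_L-\ell_L|\le2R_L/r_L\quad(L\le N),\qquad|m_{L+1}-\ell_L|\le2R_L/r_{L+1}\quad(L<N).$$

Hence $\|m_{L+1}-m_L\|_2\le C\theta_L$. Also $|m_0|\le C\theta_0$. Orthogonality of martingale differences and Doob's inequality show that

$$J:=\max_{L\le N}\big(|m_L|+731R_L/r_L\big)\quad\text{satisfies}\quad\|J\|_2\le C\Theta.\tag{13}$$

(i) Suppose that $(\bar t,\bar e)\in\mathcal E$ is at distance $D\in(r_{L+1},r_L]$ from $(t,e(t))$. Lemma 4.3 gives

$$|Y(\bar e,M_t)-y_t|\le|\ell_L|D+R_L\le JD.$$

Thus $\hat y_t=y_t$ whenever $J\le1$. By (13), we can fix $\kappa$, independently of $N$, so that $\mathbb P(J>1)\le1/4$. Also $\mathbb P(|M_t|\ge1)\le\sigma^2\le1/4$. So $M$ moves at time $t$ with probability at least $1/2$, and $\mathbb EM_1^2\ge\sigma^2/2$. The other assertions of (i) hold by construction.

(ii) The first two bounds follow from Lemma 4.1 and the properties of $\hat Y$, since $9^N\sqrt\tau\le3^{-N}$. If $M$ does not move at $t$, then $|\hat y_{t+\tau}-\hat y_t|\le\tau$. If it moves, Lemma 4.3 with $L=N$ gives

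$$\hat y_{t+\tau}-\hat y_t\le y_{t+\tau}-y_t\le J\tau.$$

So the expected positive variation of $\hat y$ is at most $C$. Since $|\hat y|\le C$, the same holds for its expected total variation. The other coordinates of $Z$ are $2$-Lipschitz.

(iii) Let the two values be $(Z_t,M_t)$ and $(\tilde Z_{t'},\tilde M_{t'})$, where tildes refer to the second outcome. For $i=0,1$,

$$|\gamma^i(t)-\tilde\gamma^i(t)|\le3\cdot10^{-4}\rho_L<\rho_{L+1}/2.$$

By Lemma 4.1, for $k\le L$ the two outcomes agree in every bit that has positive weight in $e_k(t)$. Thus $e_k(t)=\tilde e_k(t)$ for $k\le L$.

Suppose that $v-v'\ge3\delta_L$, and let $(\bar t,\bar e)$ attain the minimum defining $\hat Y(t,e(t),v)$. Define $e^*_k=\bar e_k$ for $k\le L$ and $e^*_k=\tilde e_k(\bar t)$ for $k>L$. Then $(\bar t,e^*)\in\mathcal E$ and

$$d_{\mathcal E}\big((t,\tilde e(t)),(\bar t,e^*)\big)\le d_{\mathcal E}\big((t,e(t)),(\bar t,\bar e)\big).$$

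By (8), it follows that

$$\hat Y(t,e(t),v)\ge\hat Y(t,\tilde e(t),v')+\rho_L\ge\hat Y(t',\tilde e(t'),v')+\rho_L-|t-t'|.$$

This contradicts $\|z-z'\|\le10^{-4}\rho_L$. The case $v'-v\ge3\delta_L$ is symmetric. □

## 5. The Counterexample and Its Consequences

**THEOREM 5.1.** *Let $\omega$ be a modulus for which (D) fails. There are $f_0,f_1\in C^\omega$ on $\mathbb R^7$, a point $\bar x$ and an open neighborhood $V$ of $\bar x$ such that:*

*(i) $f_0(\bar x)=f_1(\bar x)=0$, and $f_0(x)\ge0$ whenever $x\in V$ and $f_1(x)\le0$;*

*(ii) $|\nabla(\lambda_0f_0+\lambda_1f_1)|(x)\ge\lambda_0+\lambda_1$ for all $x\in V$ and all $\lambda_0,\lambda_1\ge0$.*

*Proof. Step 1: a lower semicontinuous example in $\mathbb R^6$.* For the processes of Theorem 4.1, with the filtration $(\mathcal F_t)$ generated by the signs, put

$$W_t=\mathbb E\Big[\sum_{t\le t'<1}\|Z_{t'+\tau}-Z_{t'}\|-QM_1^2\ \Big|\ \mathcal F_t\Big].$$

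We choose $Q>0$, independently of $N$, so that $W_0\le-1$. The bound on the increments of $M$ gives

$$W_t+QM_t^2\ge-Q\sigma^2(1-t).\tag{14}$$

Let $\Gamma_N\subset\mathbb R^8$ consist of all triples $(Z_t,M_t,a)$ with $a\ge W_t$, over all times and outcomes. A subsequence of $(\Gamma_N)$ converges in the Painlevé–Kuratowski sense to a closed set $\Gamma$ [12, Theorem 4.18].

Put $W(x)=\inf\{a:(x,v,a)\in\Gamma\text{ for some }v\}$. This function is lower semicontinuous and bounded below, and its domain $K$ is bounded. By Theorem 4.1(iii), each $x\in K$ has a unique associated value $v=u(x)\in[-2,2]$, and

$$\|x-x'\|<10^{-4}\rho_L\quad\Longrightarrow\quad|u(x)-u(x')|\le3\delta_L\qquad(L\ge0).\tag{15}$$

In particular $u$ is uniformly continuous, so $W+Qu^2$ attains its minimum at some $\bar x\in K$. The minimum is at most $-1$. By (14), the first coordinate of $\bar x$ satisfies $\bar x_1<1$.

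We claim that, with $W+\lambda u=+\infty$ outside $K$,

$$|\nabla(W+\lambda u)|(x)\ge1\qquad(x\in K,\ x_1<1,\ \lambda\in\mathbb R).\tag{16}$$

Fix $0<h<1-x_1$, and take points $(Z_t,M_t,a_N)\in\Gamma_N$ converging to $(x,u(x),W(x))$. Condition on the corresponding history up to time $t$. Let $t^*$ be the first time at which the length travelled by $Z$ since $t$ reaches $h$. For large $N$ this time exists, since the first coordinate of $Z$ is time, and the length is then at most $h+C3^{-N}$.

The sum of $W_{t'}+\lambda M_{t'}$ and the length travelled up to $t'$ is a martingale. By optional stopping, some outcome satisfies

$$W_{t^*}+\lambda M_{t^*}\le a_N+\lambda M_t-h.$$

Passing to a cluster point, we find $x'\in K$ with $\|x'-x\|\le h$ and $(W+\lambda u)(x')\le(W+\lambda u)(x)-h$. This proves (16).

*Step 2: a length metric on $\mathbb R^7$.* Identify $\mathbb R^6$ with the hyperplane $x_7=0$. Put $w(s)=\delta_k/\rho_k$ for $\rho_{k+1}<|s|\le\rho_k$, $w(s)=1/\rho_0$ for $|s|>\rho_0$, and $w(0)=\infty$. Then $w\ge1$, and $w$ is nonincreasing in $|s|$. With $\Omega(s)=\int_0^sw$, (6) gives

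$$\delta_k/1458\le s\,w(s)\le\Omega(s)\le2\delta_k\le54\,\omega(s)/\kappa\qquad(\rho_{k+1}<s\le\rho_k).\tag{17}$$

Let $d_w(x,x')$ be the infimum of the cost $\int w(z_7)\,|dz|$ over polygonal paths from $x$ to $x'$. For $s=\|x-x'\|$ we have

$$s\le d_w(x,x')\le5\,\Omega(s).$$

To see the upper bound, translate the segment $[x,x']$ vertically by $2s$, in a direction taking $x$ away from the hyperplane. The translated segment costs at most $s\,w(s)$, and each vertical connection costs at most $2\Omega(s)$. By (17), bounded $d_w$-Lipschitz functions therefore belong to $C^\omega$.

If $x$ and $x'$ lie in the hyperplane, then $d_w(x,x')\ge s\,w(s)$, because every path joining them has length at least $s$ inside $\{|z_7|\le s\}$. Since $\rho_k<10^{-4}\rho_{k-2}$ and $u$ is bounded, (15) and (17) show that $u$ is $d_w$-Lipschitz on $K$, with some constant $A$. By McShane's formula and truncation, extend it to a function $u:\mathbb R^7\to[-2,2]$ with the same constant.

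*Step 3: the functions.* Put $A'=(4Q+1)A+1$ and

$$\tilde W(x)=\min_{z\in K}\{W(z)+A'd_w(x,z)\}.$$

The minimum is attained, $\tilde W$ is $d_w$-Lipschitz, and $\tilde W\le W$ on $K$. Since $Qu^2$ is $4QA$-Lipschitz for $d_w$, the function $\tilde W+Qu^2$ attains its minimum over $\mathbb R^7$ at $\bar x$. We claim that

$$|\nabla(\tilde W+\lambda u)|(x)\ge1\qquad(x_1<1,\ |\lambda|\le4Q+1).\tag{18}$$

If the minimum defining $\tilde W(x)$ is attained at $z=x$, this follows from (16). Otherwise it is attained at some $z\ne x$. For small $h>0$, take a path from $x$ to $z$ of cost at most $d_w(x,z)+h^2$, and let $x'$ be the point reached at cost $h$. Then $\|x'-x\|\le h$ and

$$(\tilde W+\lambda u)(x')-(\tilde W+\lambda u)(x)\le-A'(h-h^2)+(A'-1)h=-h+A'h^2.$$

This proves (18). Now set

$$v=u-u(\bar x),\qquad g=\tilde W-\tilde W(\bar x)+2Qu(\bar x)\,v,\qquad f_0=g+v,\qquad f_1=g-v.$$

The minimality of $\bar x$ means that $g\ge-Qv^2$. Let $V$ be the open set on which $x_1<1$, $Q|v|<1$, $|f_0|<1$ and $|f_1|<1$.

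If $f_1\le0$ at a point of $V$, then $v\ge g\ge-Qv^2$ there. Hence $v\ge0$ and $f_0\ge v-Qv^2\ge0$, which is (i). Every convex combination of $f_0$ and $f_1$ equals $\tilde W+\lambda u$ plus a constant, with $|\lambda|\le4Q+1$. So (18) gives (ii). Finally, truncating $f_0$ and $f_1$ at $\pm1$ puts them in $C^\omega$ without changing them on $V$. □

We can now state exactly how far the multiplier rule and the error bound estimate extend.

**COROLLARY 5.1.** *Let $X$ be a $\beta$-smooth Banach space with $7\le\dim X\le\infty$, let $\partial=\partial_\beta$, and let $\omega$ be a modulus. The following are equivalent.*

*(a) Condition (D) holds.*

*(b) The Lagrangian rule holds at every local solution of every problem (P) with $F\in C^\omega$.*

*(c) Whenever $f_0,f_1\in C^\omega$ and $\bar x$ locally minimizes $f_0$ subject to $f_1\le0$, every weak\* neighborhood of $0$ meets $\partial(\lambda_0f_0+\lambda_1f_1)(x)$ for some $x$ arbitrarily near $\bar x$ and some $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$.*

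*If $X$ is isomorphic to a Hilbert space, in particular if it is finite-dimensional, these are also equivalent to:*

*(d) The estimate (5) holds for all $m$, all $F\in C^\omega$, and all $\bar x$ and $R$ as in Theorem 3.2.*

*Proof.* Theorems 3.1 and 3.2 give (a)⇒(b) and (a)⇒(d). Normalizing the multipliers gives (b)⇒(c).

Suppose that (D) fails. Choose a seven-dimensional subspace $E$ and a bounded linear map $\pi:X\to\mathbb R^7$ that is bijective on $E$. Compose the functions of Theorem 5.1 with $\pi$, and keep the notation $f_0,f_1,\bar x,V$ for the lifted objects. By (2), there is $c>0$ such that $\|x^*|_E\|\ge c$ for every subgradient $x^*$, at a point of $V$, of a convex combination of $f_0$ and $f_1$. Thus (c) fails.

Next fix $R>0$ with $\bar x+RB_X\subset V$. For $p>0$, the system $f_0+p\le0$, $f_1+p\le0$ has no solution in $V$. The estimate (5) would give $p\ge cR$ for every $p>0$. Thus (d) fails. □

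*Remark 5.1.* The last system is solved by $\bar x$ when $p=0$ and has no solution in $V$ when $p>0$. Hence, if (D) fails, the parametric result [10, Theorem 3.2] does not extend to systems through their Lagrangians either.

*Remark 5.2.* The objective can be made linear. On $\mathbb R^7\times\mathbb R$, minimize $s$ subject to $f_0(x)\le s$ and $f_1(x)\le s$. The point $(\bar x,0)$ is a local solution. Take nonnegative multipliers with sum $1$, and let $\mu$ be the total weight of the two constraints. On $V\times\mathbb R$ the Lagrangian has slope at least $\max\{|1-2\mu|,\mu\}\ge1/3$.

*Remark 5.3.* We do not claim that seven is the least possible dimension. In lower dimensions (D) remains sufficient, but its necessity is not settled here.
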